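\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\begin{document}

\title{\textbf{Optimal Scaling of Additive TMCMC Without Moment Conditions or Stationarity: Diffusion Limits and Collective Jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive Transformation based Markov Chain Monte Carlo (TMCMC) moves each of $d$ co-ordinates up or down by one common random step. Dey and Bhattacharya (2019) obtained its Langevin limit for $iid$ product targets when the chain starts at stationarity and the step has finite moments. They conjectured that the resulting optimal scaling also applies to Cauchy steps.

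We prove the Langevin limit for \emph{every} step distribution, assuming only that the log-density has a bounded continuous second derivative. The limit holds at stationarity, which settles the conjecture. It also holds from any exchangeable start of relative entropy $O(d)$, after a randomized burn-in of any order larger than $d$.

We then study the burn-in itself. For log-concave targets it is described by a nonlinear diffusion, whatever the step distribution. For other targets there is a threshold at tail index $2$. With steps of index $\alpha<2$, all the co-ordinates can make jumps of order one together within $O(d^{\alpha/2})$ iterations. For analytic targets we prove convergence on this faster time scale to a measure-valued jump process.
\end{abstract}

\section{Introduction}

The tuning of high-dimensional Metropolis algorithms rests largely on diffusion limits. Roberts et al.\ (1997) considered the Random Walk Metropolis (RWM) algorithm with Gaussian proposals of scale $\ell/\sqrt d$ on a target with $d$ $iid$ components. They showed that one co-ordinate of the stationary chain, accelerated by the factor $d$, converges to a Langevin diffusion. The diffusion is fastest when the acceptance rate is $0.234$.

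The TMCMC algorithm of Dutta and Bhattacharya (2014) drives all the co-ordinates with a single scalar. Dey and Bhattacharya (2017) obtained the diffusion limit of its additive version for Gaussian steps, with optimal acceptance rate $0.439$. Dey and Bhattacharya (2019) extended the limit to steps with finite moments. Both results concern chains started at the target.

This leaves out the situation in which thick-tailed steps are most attractive, namely a chain started far from equilibrium. We show that the two restrictions interact. Moments are irrelevant at stationarity, but away from it the tail of the step can change both the time scale and the nature of the limit. The next section makes the problem precise.

\section{Additive TMCMC and its scaling problem}

The target is $\pi(x)=\prod_{i=1}^df(x_i)$. From the state $x$, additive TMCMC proposes
\begin{equation}
y=(x_1+b_1\e,\ldots,x_d+b_d\e),\qquad \e=\ell\e^*/\sqrt d,
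\end{equation}
where $b_1,\ldots,b_d$ are independent fair signs and $\e^*>0$ is independent of them. The proposal is accepted if an independent uniform variable falls below $\pi(y)/\pi(x)$. We write $Q$ for the law of $u=\ell\e^*$, which may be any distribution on $(0,\infty)$ not depending on $d$. The chain is $X_k=(X_{k,1},\ldots,X_{k,d})$, the step proposed at iteration $k$ is $\e_k$, and $U^d_t=X_{[dt],1}$. Weak convergence, in the Skorohod topology for processes, is denoted by $\Rightarrow$.

Theorem 1 of Dey and Bhattacharya (2019) states that $U^d\Rightarrow U$, where $U_0\sim f$ and
\begin{equation}
dU_t=g(\ell)^{1/2}dW_t+\tfrac12g(\ell)(\log f)'(U_t)\,dt,\qquad
g(\ell)=2\ell^2E\Big[(\e^*)^2\,\Phi\Big(-\tfrac12\ell\e^*\sqrt\I\Big)\Big].
\label{eq:langevin}
\end{equation}
Here $W$ is Brownian motion, $\Phi$ is the standard normal distribution function and $\I=E_f(f'/f)^2$. (Their factor $4$ arises on writing the density of $\e^*$ as twice a symmetric density.) They assume that $X_0\sim\pi$, that $\e^*$ has finite moments, and that $f$ is positive and $C^3$ with $(\log f)'$ Lipschitz. They also impose moment conditions on four derivatives of $f$. For Cauchy steps they conjecture that the optimal scale and acceptance rate are still those derived from $g(\ell)$.

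Our contribution has three parts.
\begin{itemize}
\item[(a)] We prove (\ref{eq:langevin}) for every $Q$, with no conditions on third or fourth derivatives, both at stationarity and after a burn-in (Theorem \ref{thm:langevin}).
\item[(b)] We obtain the transient diffusion limit for every $Q$, up to an explicit time which is infinite for log-concave targets (Theorems \ref{thm:main} and \ref{thm:convex}).
\item[(c)] We show that the restriction on time cannot be removed for tail index at most $2$, and identify a jump limit for index below $2$ (Theorems \ref{thm:critical} and \ref{thm:jump}).
\end{itemize}

\section{An overview of related scaling theory}

\subsection{The stationary set-up}

For Gaussian RWM the smoothness conditions of Roberts et al.\ (1997) were weakened by Durmus et al.\ (2017) and Zanella et al.\ (2017), and Neal et al.\ (2012) treated discontinuous targets. These works admit some targets rougher than ours. Our concern is with the proposal and the initial state.

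\subsection{Non-Gaussian proposals and random step sizes}

Neal and Roberts (2011) studied non-Gaussian RWM, including Cauchy proposals, through the stationary expected squared jumping distance. Grazzi et al.\ (2026) obtained limits of the same criterion for general algorithms with a randomized step size, under a uniform integrability condition. Jarner and Roberts (2007) showed that thick-tailed proposals can improve convergence rates in fixed dimension. Kamatani (2014) showed that, for a Gaussian target at stationarity, no symmetric proposal improves on the time scale $d$.

\subsection{The transient set-up}

The work closest to ours is that of Jourdain et al.\ (2015), which extends Christensen et al.\ (2005); see also Jourdain et al.\ (2014) and Kuntz et al.\ (2019). For Gaussian RWM, and $\log f$ with bounded second and third derivatives, they prove that the non-stationary chain converges on the time scale $d$ to a diffusion that is nonlinear in the sense of McKean. The coefficients of our equation (\ref{eq:mv}) are mixtures of theirs, and Lemma \ref{lem:trunc} follows their martingale problem strategy, which comes from Sznitman (1991). The new difficulty is that $d$ Cauchy proposals include about $\sqrt d$ steps of order one. Accepting any one of them destroys the diffusion limit.

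The article proceeds as follows. Section \ref{sec:diff} develops the transient diffusion limit, and Section \ref{sec:langevin} deduces the Langevin limit. Section \ref{sec:jumps} treats collective jumps. Section \ref{sec:optimal} covers bounded supports and optimal scalings, Section \ref{sec:rwm} compares with RWM, and Section \ref{sec:end} concludes.

\section{Diffusion based approach for arbitrary proposals and non-stationary starts}
\label{sec:diff}

\subsection{Assumptions and notation}

Throughout the article $f\propto e^{-V}$ is a probability density, with
\begin{equation}
V\in C^2(\R),\qquad |V''|\le L.
\label{eq:V}
\end{equation}
Let $\mu_x=d^{-1}\sum_i\delta_{x_i}$ and $\rho_h=(\delta_h+\delta_{-h})/2$. For a function $\phi$ put
\[
D_h\phi(x)=\frac{\phi(x+h)-\phi(x-h)}2,\qquad S_h\phi(x)=\frac{\phi(x+h)+\phi(x-h)}2-\phi(x).
\]
For a probability measure $\mu$ on $\R$ and $h\ge0$ define
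\[
A(\mu)=\int (V')^2d\mu,\qquad B_h(\mu)=\int\!\!\int_{-1}^1V''(x+hv)(1-|v|)\,dv\,\mu(dx),\qquad B=B_0 .
\]
Then $|B_h|\le L$, the map $(h,\mu)\mapsto B_h(\mu)$ is continuous for the weak topology, and $h^2B_h(\mu)/2=\int S_hV\,d\mu$. Thus, when the energy $\int Vd\mu$ is finite, $B_h(\mu)<0$ means that convolution with $\rho_h$ lowers it.

Let $\cP=\{\mu:A(\mu)<\infty\}$, with metric $\dist(\mu,\mu')=\|\mu-\mu'\|_{BL}+|A(\mu)-A(\mu')|$, where $\|\cdot\|_{BL}$ is the bounded Lipschitz norm. Convergence in $\cP$ is weak convergence together with uniform integrability of $(V')^2$.

\begin{lemma}
\label{lem:target}
We have $V(x)\to\infty$ as $|x|\to\infty$, and $E_f\exp\{(V')^2/4L\}\le\sqrt2$. Also $A(f)=B(f)=\I\in(0,\infty)$, and $B_h(f)>0$ for all $h$.
\end{lemma}
\begin{proof}
By (\ref{eq:V}), $e^{-V(x+s)}\ge e^{-V(x)-sV'(x)-Ls^2/2}$. Integration over $|s|\le1$ gives $\int_{x-1}^{x+1}e^{-V}\ge2e^{-V(x)-L/2}$, so $V\to\infty$. Integration over $x$ gives $E_fe^{-sV'}\le e^{Ls^2/2}$. Averaging this over a centred normal $s$ of variance $1/(2L)$ gives the second claim. Both $V'f$ and its derivative $(V''-(V')^2)f$ are integrable, so $B(f)=A(f)$. For $h>0$, $h^2B_h(f)$ is the sum of the relative entropies of $f$ with respect to $f(\cdot+h)$ and $f(\cdot-h)$, and these are positive.
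\end{proof}

We normalize $\min V=0$. Taylor's inequality then gives $(V')^2\le2LV$.

We call the initial states $X_0$ \emph{admissible with limit} $\mu_0\in\cP$ if they are exchangeable, $\dist(\mu_{X_0},\mu_0)\to0$ in probability, and at least one of the following holds:
\begin{itemize}
\item[(E)] $\int V\,d\mu_{X_0}$ is bounded in probability;
\item[(R)] the relative entropy $\KL(\mathrm{Law}(X_0)\,\|\,\pi)$ is $O(d)$.
\end{itemize}
The stationary start is admissible. So are $iid$ co-ordinates from any $\mu_0$ of finite energy, including the deterministic start $(x_0,\ldots,x_0)$.

We use Pinsker's inequality $\|P-P'\|_1^2\le2\KL(P\|P')$ and the entropy inequalities
\begin{equation}
E_P\psi\le \KL(P\|P')+\log E_{P'}e^{\psi},\qquad P(\mathcal E)\le\frac{\KL(P\|P')+\log2}{\log(1/P'(\mathcal E))}.
\label{eq:entropy}
\end{equation}
We also use two facts from Sznitman (1991, Proposition 2.2) about exchangeable variables in a Polish space. Their empirical measures are tight if and only if the first variable is tight. The empirical measures converge in probability to a non-random law if and only if any fixed number of the variables converge to independent copies with that law.

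\subsection{Rejection of large steps takes the place of moment conditions}

Fix $x$ and a step $h=u/\sqrt d$. The logarithm of the acceptance ratio is exactly
\begin{equation}
N=-\sum_{i=1}^db_iD_hV(x_i)-\tfrac12u^2B_h(\mu_x),\qquad\text{where } |D_hV-hV'|\le \tfrac12Lh^2 .
\label{eq:N}
\end{equation}
Put $F(z)=\min\{1,e^z\}$ and $a(x,h)=E_bF(N)$, where $E_b$ averages over the signs. For $\mu\in\cP$ with $B(\mu)>0$, let $N_u$ be normal with mean $-u^2B(\mu)/2$ and variance $u^2A(\mu)$, and set
\[
\Gamma_u(\mu)=EF(N_u),\qquad G_u(\mu)=E[e^{N_u};N_u<0].
\]

\begin{lemma}
\label{lem:step}
Write $v=A(\mu_x)^{1/2}+Lh$ and $\beta=B_h(\mu_x)$.
\begin{itemize}
\item[(a)] If $\beta>0$ then $a(x,h)\le e^{-u^2\beta^2/(32v^2)}+e^{-u^2\beta/4}$. If $\beta<0$ then $1-a(x,h)\le e^{-u^2\beta^2/(8v^2)}$.
\item[(b)] For $j\ne i$, both $|E_b[b_iF(N)]|$ and $|E_b[b_ib_jF(N)]|$ are at most $|D_hV(x_i)|\,a(x,h)$.
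\item[(c)] Let $d\to\infty$ with $u$ fixed and $\mu_x\to\mu$ in $\cP$, where $B(\mu)>0$. Then $a(x,h)\to\Gamma_u(\mu)$. Moreover $\sqrt d\,E_b[b_iF(N)]+uV'(x_i)G_u(\mu)\to0$, uniformly over those $i$ for which $x_i$ lies in a given bounded set.
\end{itemize}
\end{lemma}
\begin{proof}
Write $D_i=D_hV(x_i)$, so that $\sum D_i^2\le u^2v^2$. Part (a) is Hoeffding's inequality, applied to the event $N>-u^2\beta/4$ in the first case and to $N<0$ in the second.

Since $\log F$ is $1$-Lipschitz, $|F(z+D)-F(z-D)|\le|D|\{F(z+D)+F(z-D)\}$. Part (b) follows by averaging over $b_i$ first.

In (c), $\sum D_i^2\to u^2A(\mu)$, and uniform integrability gives $\max_i|D_i|\to0$. Hence $N\Rightarrow N_u$ by Lindeberg's theorem. The variable $N^i=N+b_iD_i$ does not involve $b_i$, so
\[
E_b[b_iF(N)]=-\frac{D_i}2\int_{-1}^1E_bF'(N^i+sD_i)\,ds,\qquad F'(z)=e^z\mathbf 1_{\{z<0\}}.
\]
The function $F'$ is bounded and is continuous except at $0$. As $B(\mu)>0$, the point $0$ is not an atom of $N_u$. This proves (c).
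\end{proof}

Very large steps need a separate argument.

\begin{lemma}
\label{lem:huge}
For admissible starts and every $T$,
\[
\lim_{H\to\infty}\limsup_{d\to\infty}P(\text{a step larger than $H$ is accepted by iteration }dT)=0 .
\]
\end{lemma}
\begin{proof}
Assume (E). An iteration increases $\sum_iV(x_i)$ by at most minus the logarithm of its uniform variable. By the law of large numbers, $\max_{k\le dT}\int Vd\mu_{X_k}$ is bounded in probability. If $\mu_x$ and $\mu_{x+hb}$ both have energy at most $K$, then for some $i$ both $x_i$ and $x_i+hb_i$ lie in $\{V\le3K\}$. So $h$ is at most the diameter of this bounded set.

Assume (R). The stationary chain accepts a step of size $h$ with probability
\[
E_b\int\min\{\pi(x),\pi(x+hb)\}\,dx\le r(h)^d,\qquad r(h)=\int\sqrt{f(x)f(x+h)}\,dx.
\]
Since $\sqrt f\in L^2$, we have $r_H=\sup_{h>H}r(h)\to0$. The event in question has stationary probability at most $dTr_H^d$. The relative entropy of the path laws equals that of the initial laws. So (\ref{eq:entropy}) bounds the upper limit in $d$ by $C/\log(1/r_H)$.
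\end{proof}

\subsection{The limiting nonlinear SDE}

For $B(\mu)>0$ let $\Gamma(\mu)=\int u^2\Gamma_u(\mu)Q(du)$ and $G(\mu)=\int u^2G_u(\mu)Q(du)$. Consider the stochastic differential equation (SDE)
\begin{equation}
dU_t=\Gamma(\mu_t)^{1/2}dW_t-G(\mu_t)V'(U_t)\,dt,\qquad \mu_t=\mathrm{Law}(U_t).
\label{eq:mv}
\end{equation}
By a solution we mean a weak solution for which $t\mapsto\mu_t$ is continuous in $\cP$ and $B(\mu_t)>0$.

\begin{lemma}
\label{lem:sde}
For every $Q$ and every $\mu_0\in\cP$ with $B(\mu_0)>0$, equation (\ref{eq:mv}) has a solution, unique in law, on a maximal interval $[0,\tau_0)$ with $\tau_0>0$. If $\int Vd\mu_0<\infty$, then
\begin{equation}
\frac d{dt}\int Vd\mu_t=-\int E[N_uF(N_u)]\,Q(du)\le\frac1e,
\label{eq:energy}
\end{equation}
where $N_u$ is formed with $\mu_t$.
\end{lemma}
\begin{proof}
Regard the coefficients as functions of $s=\sqrt A$ and $B$, on a compact subset of $[0,\infty)\times(0,\infty)$. There $\Gamma_u\le2e^{-cu^2}$, as in Lemma \ref{lem:step}(a). Since $0\le F'\le F\le1$, we have $|\partial_s\Gamma_u|\le u\Gamma_u^{1/2}$ and $|\partial_B\Gamma_u|\le u^2\Gamma_u/2$. Also $\Gamma_u-G_u=\Phi(-z)$ with $z=uB/(2s)$. The partial derivatives of $u^2\Phi(-z)$ are $4sz^3\Phi'(z)/B^2$ and $-4s^2z^3\Phi'(z)/B^3$. Thus $u^2\Gamma_u$ and $u^2G_u$ are bounded and Lipschitz, uniformly in $u$. It follows that $\Gamma$ is finite and positive, and that $\Gamma$ and $\theta=G/\Gamma\in[0,1]$ are locally Lipschitz in $(s,B)$.

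In the deterministic clock $r=\int_0^t\Gamma(\mu_{t'})dt'$, equation (\ref{eq:mv}) is equivalent to
\begin{equation}
dY_r=dW_r-\vartheta_rV'(Y_r)\,dr,\qquad Y_0\sim\mu_0,
\label{eq:clock}
\end{equation}
together with $\vartheta_r=\theta(m_r)$, where $m_r=\mathrm{Law}(Y_r)$. For any continuous $\vartheta$ with values in $[0,1]$, (\ref{eq:clock}) has a unique solution, and $E(Y_r-Y_0)^2\le Cr$ for $r\le1$. So on a short interval $[0,r_0]$, uniformly in $\vartheta$, $A(m_r)$ is bounded and $B(m_r)\ge B(\mu_0)/2$.

Take two controls $\vartheta,\vartheta'$. Coupling by the same $Y_0$ and $W$, and using Gronwall's inequality,
\[
|A(m_r)^{1/2}-A(m'_r)^{1/2}|\le L\|Y_r-Y'_r\|_2\le Cr\|\vartheta-\vartheta'\|_\infty .
\]
By Girsanov's theorem and Pinsker's inequality,
\[
|B(m_r)-B(m'_r)|^2\le L^2\int_0^r(\vartheta_{r'}-\vartheta'_{r'})^2A(m_{r'})\,dr'\le Cr\|\vartheta-\vartheta'\|^2_\infty .
\]
Hence $\vartheta\mapsto\theta(m_\cdot)$ is a contraction when $r_0$ is small. This gives local existence and uniqueness, and the maximal solution follows by continuation.

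By It\^o's formula, the derivative of the energy is $\Gamma B/2-GA$. Gaussian integration by parts gives $E[N_uF(N_u)]=u^2(AG_u-B\Gamma_u/2)$. Finally, $zF(z)\ge-1/e$.
\end{proof}

\subsection{Formal diffusion result for arbitrary proposals}

Let $\tilde X$ be the \emph{$\delta$-truncated chain}. It uses the same initial state and random variables as $X$, but rejects every step larger than $\delta$. We say that a chain $X$ \emph{has the diffusion limit on} $[0,T]$ if $\sup_{t\le T}\dist(\mu_{X_{[dt]}},\mu_t)\to0$ in probability, and any fixed number of the processes $X_{[dt],i}$, $t\le T$, converge weakly to independent solutions of (\ref{eq:mv}).

\begin{lemma}
\label{lem:trunc}
Let the starts be admissible with limit $\mu_0$, where $B(\mu_0)>0$, and let $T<\tau_0$. Let $\delta\in(0,1]$ be so small that $B_h(\mu_t)>0$ for $h\le\delta$ and $t\le T$. Then $\tilde X$ has the diffusion limit on $[0,T]$.
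\end{lemma}
\begin{proof}
By exchangeability it suffices to prove two things: the statement about $\dist$, and convergence in probability of the empirical measure of the $d$ linearly interpolated co-ordinate paths. For these we may condition on the start and pass to subsequences. So let $X_0=x^d$ be deterministic, with $\mu_{x^d}\to\mu_0$ in $\cP$.

Choose $K$ and $\beta>0$ such that $\{\mu_t:t\le T\}$ lies in the interior of the closed set
\[
\mathcal C=\{\mu\in\cP: A(\mu)\le K,\ B_h(\mu)\ge\beta\text{ for all }h\le\delta\}.
\]
Stop $\tilde X$ at the first iteration $k_*$ at which its empirical measure is outside $\mathcal C$, and put $\sigma_d=\min\{k_*/d,T\}$. Let $\Pi^d$ be the empirical measure on $C[0,T]$ of the stopped, accelerated and interpolated paths, with marginals $\Pi^d_t$. For $\mu_x\in\mathcal C$ and $h=u/\sqrt d\le\delta$, Lemma \ref{lem:step}(a) gives $a(x,h)\le2e^{-cu^2}$. Therefore
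\begin{equation}
h^pa(x,h)\le C_p\,d^{-p/2}\qquad(p\ge0).
\label{eq:moments}
\end{equation}
This bound is uniform in $h\le\delta$, so it can be averaged over any $Q$.

\emph{Tightness.} By (\ref{eq:moments}) and Lemma \ref{lem:step}(b), an increment of co-ordinate $i$ has conditional mean at most $C(1+|V'(\tilde X_{k,i})|)/d$ in absolute value, and conditional fourth moment at most $C/d^2$. By Burkholder's inequality its martingale part satisfies
\[
E\max_{j\le l\le k}|M_{l,i}-M_{j,i}|^4\le C\{(k-j)/d\}^2 .
\]
Gronwall's inequality gives
\[
V_i^*:=\max_k|V'(\tilde X_{k,i})|\le C\big(1+|V'(x^d_i)|+\max_k|M_{k,i}|\big).
\]
Thus, for a uniformly chosen index $i$, the variables $(V_i^*)^2$ are uniformly integrable as $d$ varies. The path of this co-ordinate is tight: Kolmogorov's criterion applies to its martingale part, and its drift part has Lipschitz constant $C(1+V_i^*)$. In particular, interpolation has no effect on the limits.

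Hence $(\Pi^d,\sigma_d)$ is tight. By Skorohod's representation we may assume that it converges almost surely along a subsequence, to $(\Pi,\sigma)$ say. For each $R$, the integral $\int\min\{(V')^2,R\}d\Pi_t^d$ converges uniformly in $t$. The uniform integrability just proved allows $R\to\infty$. So, along a further subsequence, $\sup_t\dist(\Pi^d_t,\Pi_t)\to0$ almost surely.

\emph{Identification.} Let $\phi\in C_c^\infty$. At a state $x$ with $\mu_x\in\mathcal C$, $d$ times the conditional mean increment of $\phi(x_i)$ equals
\[
\int d\,\big\{S_h\phi(x_i)\,a(x,h)+D_h\phi(x_i)\,E_b[b_iF(N)]\big\}\mathbf 1_{\{h\le\delta\}}\,Q(du),\qquad h=u/\sqrt d .
\]
The integrand vanishes unless $x_i$ is within distance $1$ of the support of $\phi$. It is bounded by a constant, by (\ref{eq:moments}) and Lemma \ref{lem:step}(b). If $\mu_x\to\mu$, then Lemma \ref{lem:step}(c) and dominated convergence show that the integral is $\mathcal L_\mu\phi(x_i)+o(1)$, uniformly in $i$, where
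\[
\mathcal L_\mu\phi=\tfrac12\Gamma(\mu)\phi''-G(\mu)V'\phi' .
\]

Fix $s<t$ and a bounded continuous functional $\psi$ of the path up to time $s$. Let $\psi_i$ be its value on co-ordinate $i$. After time $s$, one increment of $d^{-1}\sum_i\psi_i\phi(\tilde X_{k,i})$ has conditional second moment at most
\[
C\int(h^2/d+h^3+h^4)\,a(x,h)\mathbf 1_{\{h\le\delta\}}\,Q(du)\le Cd^{-3/2}.
\]
Here $h^2/d$ comes from the diagonal terms in $b_iD_h\phi(x_i)$, $h^3$ from the off-diagonal terms by Lemma \ref{lem:step}(b), and $h^4$ from the terms $S_h\phi(x_i)$. Over $dT$ iterations the martingale part therefore has variance $O(d^{-1/2})$. Passing to the limit, we obtain almost surely
\[
\int\psi(\omega)\Big\{\phi(\omega_t)-\phi(\omega_s)-\int_{s\wedge\sigma}^{t\wedge\sigma}\mathcal L_{\Pi_r}\phi(\omega_r)\,dr\Big\}\Pi(d\omega)=0 .
\]
A countable family of $(\phi,\psi,s,t)$ determines the martingale problem. So $\Pi$, restricted to $[0,\sigma]$, is almost surely the law of a solution of (\ref{eq:mv}). Lemma \ref{lem:sde} gives $\Pi_t=\mu_t$ for $t\le\sigma$. In particular $\Pi^d_{\sigma_d}$ tends to $\mu_\sigma$, an interior point of $\mathcal C$. Thus $P(k_*\le dT)\to0$ and $\sigma=T$, which identifies every subsequential limit.
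\end{proof}

To remove the truncation, define
\[
\tau=\tau_0\wedge\inf\{t<\tau_0: B_h(\mu_t)\le0\text{ for some }h>0\}.
\]

\begin{theorem}
\label{thm:main}
Assume (\ref{eq:V}), and let $Q$ be any distribution on $(0,\infty)$. Let the starts be admissible with limit $\mu_0$, where $B(\mu_0)>0$. Then additive TMCMC has the diffusion limit (\ref{eq:mv}) on $[0,T]$ for every $T<\tau$.
\end{theorem}
\begin{proof}
The chains $X$ and $\tilde X$ agree until $X$ first accepts a step larger than $\delta$. Fix $H$. The function $B_h(\mu_t)$ has a positive minimum over $h\le H$ and $t\le T$. By Lemmas \ref{lem:trunc} and \ref{lem:step}(a), with probability tending to one,
\[
a(\tilde X_k,h)\le2e^{-c\delta^2d}\qquad\text{for all }k\le dT\text{ and }\delta<h\le H .
\]
So the probability that the chains separate by iteration $dT$ through a step in $(\delta,H]$ is at most $2dTe^{-c\delta^2d}+o(1)$. Lemma \ref{lem:huge} deals with steps above $H$.
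\end{proof}

If $\mu_0$ has finite energy and $B_h(\mu_0)>0$ for all $h\ge0$, then $\tau>0$. Indeed, (\ref{eq:energy}) and $V\to\infty$ give $B_h(\mu_t)>0$ for all large $h$, uniformly for small $t$, and continuity covers the remaining $h$.

\subsection{Log-concave targets}

\begin{theorem}
\label{thm:convex}
If $V$ is convex, $\int Vd\mu_0<\infty$ and $B(\mu_0)>0$, then $\tau=\infty$ for every $Q$.
\end{theorem}
\begin{proof}
Since $V''$ is continuous and non-negative, $B(\mu)>0$ implies $B_h(\mu)>0$ for all $h$. So $\tau=\tau_0$. Suppose that $\tau_0<\infty$. By (\ref{eq:energy}) the energy is bounded on $[0,\tau_0)$. Hence $A(\mu_t)$ is bounded, and $\mu_t([-R,R])\ge1/2$ for some $R$.

Work in the clock of (\ref{eq:clock}), and recall that $B(m_r)\ge B(\mu_0)/2$ for $r\le r_0$. Take a bounded open interval $I$ on which $V''\ge c>0$. Brownian motion started in $[-R,R]$ has probability bounded below of being in $I$ at time $r_0$ without having left a fixed compact interval. On that interval the drift in (\ref{eq:clock}) is bounded. By Girsanov's theorem the same is then true of $Y$, uniformly in $\vartheta$. The Markov property at time $r-r_0$ bounds $B(m_r)\ge c\,m_r(I)$ away from zero for $r>r_0$.

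The coefficients of (\ref{eq:mv}) are therefore bounded on $[0,\tau_0)$, and the solution extends to $\tau_0$ with $B(\mu_{\tau_0})>0$. Lemma \ref{lem:sde} continues it further, which contradicts maximality.
\end{proof}

\section{The Langevin limit for every proposal, at stationarity and after burn-in}
\label{sec:langevin}

The next theorem needs no convexity. Part (b) uses the entropy production method of Guo et al.\ (1988), which avoids following the chain through its transient phase.

\begin{theorem}
\label{thm:langevin}
Assume (\ref{eq:V}), and let $Q$ be any distribution on $(0,\infty)$. Suppose that either
\begin{itemize}
\item[(a)] $X_0\sim\pi$ and $K_d=0$; or
\item[(b)] $X_0$ is exchangeable and satisfies (R), and $K_d$ is independent of the chain and uniform on $\{0,\ldots,n_d-1\}$, where $n_d/d\to\infty$.
\end{itemize}
Then $\{X_{K_d+[dt],1};\,t\ge0\}$ converges weakly to the stationary Langevin diffusion (\ref{eq:langevin}). The acceptance rate at iteration $K_d+1$ tends to $2E\,\Phi(-\ell\e^*\sqrt\I/2)$.
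\end{theorem}

Condition (R) holds, for example, for $iid$ co-ordinates uniform on any bounded interval. In the setting of Theorem \ref{thm:convex} the empirical measure is still near $\mu_0$ after $o(d)$ iterations, so the order $d$ in (b) cannot be lowered.

\begin{proof}
At $A=B=\I$ we have $\Gamma_u=2G_u=2\Phi(-u\sqrt\I/2)$. So the stationary solution of (\ref{eq:langevin}) solves (\ref{eq:mv}) with $\mu_t\equiv f$, and $\tau=\infty$ by Lemma \ref{lem:target}. By Theorem \ref{thm:main} and Lemma \ref{lem:step}(c), it suffices to show that $X:=X_{K_d}$ is admissible with limit $f$. In case (a) this is the law of large numbers.

Consider case (b). The state $X$ is exchangeable. It satisfies (R), because relative entropy is convex and decreases along the chain. By (\ref{eq:entropy}), $E\int\psi\,d\mu_X\le C+\log E_fe^\psi$ for $\psi\ge0$. The choice $\psi=(V')^2/4L$ shows that $EA(\mu_X)$ is bounded. The choice $\psi=\lambda\mathbf 1_{\{|x|>R\}}$, with $\lambda$ large and then $R$ large, shows that $\mu_X$ is tight. We must prove that $\mu_X\to f$ in $\cP$, in probability.

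\emph{Step 1: approximate reversibility.} Let $p_k$ be the density of $X_k$ with respect to $\pi$, and let $\mathcal H_k=\int p_k\log p_k\,d\pi$. Let $\mathsf m(dx,dy)$ be the law of one stationary transition, which is symmetric. The relative entropy of $p_k(x)\mathsf m$ with respect to $p_{k+1}(y)\mathsf m$ is $\mathcal H_k-\mathcal H_{k+1}$. Apply Pinsker's inequality and average over $k<n_d$. The density $\bar p$ of $X$ then satisfies
\[
\int|\bar p(x)-\bar p(y)|\,\mathsf m(dx,dy)\le(2\mathcal H_0/n_d)^{1/2}+2/n_d\to0 .
\]
Let $X'$ be the state following $X$. By truncation we conclude that
\begin{equation}
E\Psi_d(X,X')\to0\quad\text{whenever }\Psi_d(x,y)=-\Psi_d(y,x)\text{ and }\sup_dE\Psi_d(X,X')^2<\infty .
\label{eq:anti}
\end{equation}

\emph{Step 2: two statistics.} Fix $\phi\in C_c^\infty$. For $y=x+hb$, with $h=u/\sqrt d$, put
\[
\Delta=\sum_i\{\phi(y_i)-\phi(x_i)\},\qquad\Theta_1=1-e^N,\qquad\Theta_2=\Delta(1+e^N).
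\]
Each $\Theta_j/F(N)$ is antisymmetric in $(x,y)$. When $A(\mu_x)$ and $u$ are bounded, Hoeffding's inequality bounds every exponential moment of $|N|$ and $|\Delta|$ under $E_b$, uniformly in $d$. Write $\bar\Theta_j(x,h)=E_b\Theta_j$ and
\begin{equation}
z=E_be^N=\exp\Big\{-\tfrac12u^2B_h(\mu_x)+\sum_i\log\cosh D_hV(x_i)\Big\}.
\label{eq:z}
\end{equation}
Under the weight $e^N/z$, the sign $b_i$ has mean $-\tanh D_hV(x_i)$. Hence, for bounded $A(\mu_x)$ and $u$,
\begin{equation}
\bar\Theta_1=1-z,\qquad \bar\Theta_2=\frac{1+z}2\,u^2\!\int\phi''d\mu_x-zu^2\!\int V'\phi'd\mu_x+o(1).
\label{eq:theta}
\end{equation}

Let $Y=X+hb$ be the proposal from $X$, with $u\sim Q$. We claim that $\bar\Theta_j(Y,h)-\bar\Theta_j(X,h)\to0$ in probability. For $B_h$ and for the integrals in (\ref{eq:theta}), this follows from tightness of $\mu_X$. Also $|D_hV(Y_i)-D_hV(X_i)|\le Lh^2$ and $|\tanh D|\le|D|$, so the sum in (\ref{eq:z}) changes by $O_P(dh^3)=o_P(1)$. This proves the claim. Note too that $|A(\mu_Y)^{1/2}-A(\mu_X)^{1/2}|\le Lh$.

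Let $\chi:[0,\infty)\to[0,1]$ be continuous with compact support, and write $\chi_x=\chi(A(\mu_x))$. Apply (\ref{eq:anti}) to
\[
\Psi_d(x,y)=\mathbf 1_{\{u\le M\}}\,\chi_x\chi_y\,\{\bar\Theta_j(x,h)+\bar\Theta_j(y,h)\}\,\frac{\Theta_j}{F(N)},\qquad\Psi_d(x,x)=0,
\]
where $h=|y_1-x_1|$. Its second moment is bounded, by the exponential moment bounds above. In its mean, the acceptance probability cancels the denominator. By the claim,
\[
E\Psi_d(X,X')=2E\big[\mathbf 1_{\{u\le M\}}\chi_X^2\,\bar\Theta_j(X,h)^2\big]+o(1).
\]
As $M$ and $\chi$ are arbitrary, $\bar\Theta_j(X,h)\to0$ in probability for $j=1,2$.

\emph{Step 3: conclusion.} By (\ref{eq:theta}), $z\to1$ and $\int(\phi''-V'\phi')d\mu_X\to0$ in probability. Taking a countable dense family of $\phi$, we see that any limit in law $\mu$ of $\mu_X$ almost surely satisfies $(\mu'+V'\mu)'=0$ in the sense of distributions. The solutions are $e^{-V(x)}(c_0+c_1\int_0^xe^V)$, and non-negativity forces $c_1=0$. Hence $\mu_X\to f$ weakly, in probability.

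It follows that $B_h(\mu_X)\to\I$, so (\ref{eq:z}) gives $\sum_i\log\cosh D_hV(X_i)=u^2\I/2+o_P(1)$. Put $\eta_R=\int_{|x|>R}(V')^2f$. The co-ordinates in $[-R,R]$ contribute $u^2(\I-\eta_R)/2+o_P(1)$ to this sum, so the others contribute $u^2\eta_R/2+o_P(1)$. Now $\log\cosh D\ge\min\{D^2,1\}/3$. Using (\ref{eq:N}), on the event $u^2\eta_R<1/2$ we obtain
\[
\int_{|x|>R}(V')^2d\mu_X\le\tfrac32\eta_R+o_P(1).
\]
Letting $R\to\infty$ gives $A(\mu_X)\to\I$ in probability.
\end{proof}

\section{Collective jumps under thick-tailed proposals}
\label{sec:jumps}

We now consider what happens when $B_h$ is negative for some $h$. We say that the step has \emph{tail index} $\alpha$ if
\[
P(\ell\e^*>y)\sim\kappa y^{-\alpha}\quad\text{as }y\to\infty,\qquad 0<\kappa<\infty .
\]
The Student's $t$ proposal with $\alpha$ degrees of freedom has index $\alpha$. For the Cauchy proposal, $\alpha=1$ and $\kappa=2\ell/\pi$. Some statements use the additional assumption
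\begin{itemize}
\item[(An)] $V''$ extends to a bounded holomorphic function on a strip $\{|\mathrm{Im}\,z|<c\}$.
\end{itemize}
This holds, for instance, for all Student's $t$ targets. Suppose that (An) holds and that $\mu$ has finite energy. Then $h\mapsto B_h(\mu)$ is real analytic, and it is positive for large $h$ because $V\to\infty$. So it has finitely many zeros.

\subsection{The threshold at tail index two}

\begin{theorem}
\label{thm:critical}
In the setting of Lemma \ref{lem:trunc}, let $\mathcal E_d$ be the event that $X$ accepts no step larger than $\delta$ by iteration $dT$. Put
\[
\Lambda=\int_0^T\!\!\int_\delta^\infty\mathbf 1_{\{B_h(\mu_t)<0\}}\,2h^{-3}\,dh\,dt .
\]
\begin{itemize}
\item[(a)] If $y^2P(\e^*>y)\to0$, then $P(\mathcal E_d)\to1$, and $X$ has the diffusion limit on $[0,T]$.
\item[(b)] If the tail index is $2$ and $\{(t,h):B_h(\mu_t)=0\}$ is Lebesgue null, then $P(\mathcal E_d)\to e^{-\kappa\Lambda}$.
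\item[(c)] If the tail index is less than $2$ and $\Lambda>0$, then $P(\mathcal E_d)\to0$.
\end{itemize}
In cases (b) and (c), if $\Lambda>0$, then $U^d$ has no limit with continuous paths on $[0,T]$.
\end{theorem}
\begin{proof}
In case (a), with probability tending to one no step larger than $\delta$ is even proposed.

For the other cases, condition on $X_0$, on all the step sizes, and on the signs and uniform variables of the iterations with $\e_k\le\delta$. These determine $\tilde X$, and the remaining variables are independent of them. Hence
\[
P(\mathcal E_d)=E\prod_{k\le dT,\ \e_k>\delta}\{1-a(\tilde X_{k-1},\e_k)\}.
\]
In case (b), the points $(k/d,\e_k)$ in this product converge to a Poisson process on $[0,T]\times(\delta,\infty)$ with finite intensity $2\kappa h^{-3}dt\,dh$. By Lemmas \ref{lem:trunc} and \ref{lem:step}(a), the factor at a limit point $(t,h)$ tends to $1$ if $B_h(\mu_t)>0$ and to $0$ if $B_h(\mu_t)<0$. The limit of $P(\mathcal E_d)$ is thus the probability that no point falls in the latter region.

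In case (c), $B_h(\mu_t)$ is negative on some compact rectangle with non-empty interior. The expected number of points in it is of order $d^{1-\alpha/2}$. So with probability tending to one it contains a point, whose factor tends to $0$.

Finally, outside $\mathcal E_d$ every co-ordinate has a jump larger than $\delta$.
\end{proof}

For an example, let $f$ be the mixture of unit-variance normal densities with means $-4,0,4$ and weights $\frac25,\frac15,\frac25$, and start at the origin. Then (An) holds, $V''(0)>0$ and $V(\pm4)<V(0)$. So $\Lambda>0$ for every $T\in(0,\tau_0)$, and the null set condition holds. The $t_3$ proposal therefore has a diffusion limit from this start, while the $t_2$ and Cauchy proposals do not.

\subsection{The jump limit on the time scale $d^{\alpha/2}$}

Let $0<\alpha<2$, and let $\Xi$ be a Poisson process of points $(t,h)\in(0,\infty)^2$ with intensity $\alpha\kappa h^{-1-\alpha}dt\,dh$. Almost surely its points have distinct times, and $\sum h^2$ is finite over every bounded time interval. Take $Z_0\sim\mu_0$ and fair signs $b_{(s,h)}$, all independent. For a subset $\mathcal S\subset\Xi$ define
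\begin{equation}
Z_t=Z_0+\sum_{(s,h)\in\mathcal S,\ s\le t}h\,b_{(s,h)},
\label{eq:Z}
\end{equation}
and let $m_t$ be the law of this sum with $\mathcal S$ held fixed. Thus $m_t$ is $\mu_0$ convolved with one factor $\rho_h$ for each selected point up to time $t$.

We call $\mathcal S$ \emph{consistent} if it contains every point $(t,h)$ of $\Xi$ with $B_h(m_{t-})<0$, and no point with $B_h(m_{t-})>0$. In words, a convolution is carried out when it lowers the energy. The points are dense in time and the rule is discontinuous, so uniqueness requires proof.

\begin{lemma}
\label{lem:unique}
Assume (An) and $\int Vd\mu_0<\infty$. Almost surely there is exactly one consistent subset, and it is a measurable function of $\Xi$.
\end{lemma}
\begin{proof}
We first show that small steps are locally all accepted or all rejected. Let $m$ have finite energy, and put $\psi(y)=\frac12\int\{V''(x+y)+V''(x-y)\}m(dx)$. This function is even and analytic, and each of its derivatives is bounded on $\R$. It is not identically zero, since $B_h(m)>0$ for large $h$. So there are $p\ge0$ and $c\neq0$ with
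\[
|\psi(y)-cy^{2p}|\le Cy^{2p+2}\qquad\text{for all }y\in\R.
\]
Let $\eta$ be the law of $Y=\sum_jh_jb_j$, where $r^2=\sum_jh_j^2<\infty$. Let $\zeta$ be independent of $Y$, with density $1-|v|$ on $[-1,1]$. Then $B_h(m*\eta)=E\psi(Y+h\zeta)$. The inequalities of Jensen and Khintchine give
\[
E(Y+h\zeta)^{2p}\ge(r^2+h^2/6)^p,\qquad E(Y+h\zeta)^{2p+2}\le C(r^2+h^2)^{p+1}.
\]
Hence there is $\gamma(m)>0$ such that
\begin{equation}
c\,B_h(m*\eta)>0\qquad\text{whenever }0<r^2+h^2\le\gamma(m).
\label{eq:sign}
\end{equation}

Consider the strict rule, which selects $(t,h)$ if and only if $B_h(m_{t-})<0$. Every $m_t$ has finite energy, since convolution with $\eta$ adds at most $Lr^2/2$. Suppose that the decisions on $[0,t)$ are known. They determine $m_{t-}$, and therefore the decision at $t$ and $m_t$. Choose $t'>t$ so that the points with times in $(t,t']$ have $\sum h^2\le\gamma(m_t)$. By (\ref{eq:sign}), the rule has exactly one solution on $(t,t']$: select all the points if $c<0$, and none if $c>0$. So the maximal interval of existence and uniqueness cannot have a finite end point.

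After a measurable enumeration of the points, the strict rule is a Borel condition on $\Xi$ and an element of $\{0,1\}^{\mathbb N}$. Its unique solution has a Borel graph and is therefore a Borel function of $\Xi$. By uniqueness, $m_{t-}$ depends only on the points before $t$. By the Mecke formula for Poisson processes, the expected number of points with $B_h(m_{t-})=0$ is
\[
E\int_0^\infty\!\!\int_0^\infty\mathbf 1_{\{B_h(m_{t-})=0\}}\,\alpha\kappa h^{-1-\alpha}dh\,dt=0 .
\]
Thus almost surely the strict solution meets no tie. The continuation argument of the previous paragraph now shows that every consistent subset coincides with it.
\end{proof}

\begin{theorem}
\label{thm:jump}
Assume (\ref{eq:V}), let the step have tail index $\alpha\in(0,2)$, and put $n=d^{\alpha/2}$. Let the starts be admissible with limit $\mu_0$ of finite energy. No sign condition is imposed on $B(\mu_0)$.
\begin{itemize}
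\item[(a)] Under (An),
\[
\{(\mu_{X_{[nt]}},X_{[nt],1});\,t\ge0\}\Rightarrow\{(m_t,Z_t);\,t\ge0\},
\]
where the limit is given by (\ref{eq:Z}) with the consistent subset, and measures carry the weak topology.
\item[(b)] With or without (An), suppose that $B_h(\mu_0)<0$ for some $h>0$. Then for every $\eta>0$ there are $T,\delta>0$ such that, for all large $d$, a step larger than $\delta$ is accepted by iteration $nT$ with probability at least $1-\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $T$. Arrange the steps proposed in the first $[nT]$ iterations as $h^d_1\ge h^d_2\ge\cdots$. Let $k_j$ be the iteration of the $j$-th of them, $t^d_j=k_j/n$ its time, $b^{(j)}$ its vector of signs and $\chi^d_j$ its acceptance indicator. Since $nP(\e>h)\to\kappa h^{-\alpha}$, the sequence $(t^d_j,h^d_j)_{j\ge1}$ converges in law to the ordered points $(t_j,h_j)_{j\ge1}$ of $\Xi$ up to time $T$. Put $r_J^2=\sum_{j>J}(h^d_j)^2$. Integration by parts gives
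\[
nE[\e^2;\e\le\delta]\to\frac{\alpha\kappa}{2-\alpha}\,\delta^{2-\alpha}.
\]
So $r_0$ is bounded in probability, and $r_J\to0$ in probability as $d\to\infty$ and then $J\to\infty$.

\emph{Small steps are negligible.} Let
\[
X^J_k=X_0+\sum_{j\le J,\ k_j\le k}\chi^d_jh^d_jb^{(j)},\qquad w_i=1+|V'(X_{0,i})| .
\]
Let $E^*$ denote expectation given $X_0$ and all the step sizes. By Lemma \ref{lem:step}(b), the $k$-th increment of co-ordinate $i$ has conditional mean at most $\e_k^2(|V'(X_{k-1,i})|+L\e_k)$ in absolute value. Its conditional variance is at most $\e_k^2$. The inequalities of Doob and Gronwall give the first bound below. Summing over the remaining steps and applying Doob's inequality again gives the second:
\begin{equation}
E^*\max_{k\le nT}V'(X_{k,i})^2\le C(r_0)\,w_i^2,\qquad E^*\max_{k\le nT}(X_{k,i}-X^J_{k,i})^2\le C(r_0)\,r_J^2w_i^2 .
\label{eq:small}
\end{equation}
Here $C(\cdot)$ is increasing and depends only on $L$. Both $w_1$ and $d^{-1}\sum w_i^2$ are bounded in probability. So $\max_kA(\mu_{X_k})$ is bounded in probability. Also $X^J$ approximates $X$ uniformly in time, both in its empirical measure and in its first co-ordinate.

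\emph{Large steps act by convolution.} For a fixed $I\subset\{1,\ldots,J\}$, the co-ordinates of $X_0+\sum_{j\in I}h^d_jb^{(j)}$ are independent under $E^*$. By the law of large numbers, their empirical measure is within $o_P(1)$ of $\mu_0$ convolved with the $\rho_{h^d_j}$, $j\in I$. There are only $2^J$ subsets, so this holds for all of them at once. In particular it holds for the random subsets that define $X^J_k$.

Pass to a subsequence along which $X_{0,1}$ and $(t^d_j,h^d_j,\chi^d_j,b^{(j)}_1)_{j\ge1}$ converge jointly in law. Let $\mathcal S=\{(t_j,h_j):\chi_j=1\}$, and let $m_t$ be the associated convolution. Omitting the factors with $j>J$ changes $m_t$ by at most $(\sum_{j>J}h_j^2)^{1/2}$ in $\|\cdot\|_{BL}$. Together with the two approximations above, this shows that $\mu_{X_{k_j-1}}\Rightarrow m_{t_j-}$, jointly with the other variables.

Fix $j$ and $K$. By Lemma \ref{lem:step}(a), applied conditionally on the step sizes,
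\[
P\big(\chi^d_j=1,\ B_{h^d_j}(\mu_{X_{k_j-1}})>1/K,\ 1/K<h^d_j<K,\ A(\mu_{X_{k_j-1}})\le K\big)\to0 .
\]
The last two conditions have probability close to one for large $K$. By the portmanteau theorem, $P(\chi_j=1,\,B_{h_j}(m_{t_j-})>0)=0$. In the same way $P(\chi_j=0,\,B_{h_j}(m_{t_j-})<0)=0$. So $\mathcal S$ is consistent on $[0,T]$.

\emph{Proof of (a).} By Lemma \ref{lem:unique}, whose proof applies on $[0,T]$, $\mathcal S$ is a function of $\Xi$. It is therefore independent of the limiting signs and initial value. For fixed $J$, the pair $(\mu_{X^J_{[nt]}},X^J_{[nt],1})$ has at most $J$ jumps, whose limiting times are distinct. It converges to the version of $(m_t,Z_t)$ that uses only $j\le J$. As $J\to\infty$ this version tends to $(m_t,Z_t)$ uniformly in probability, by Doob's inequality given $\Xi$. With (\ref{eq:small}), this proves (a).

\emph{Proof of (b).} The set $\{h:B_h(\mu_0)<0\}$ is open and non-empty. For large $T$, with probability above $1-\eta/2$, $\Xi$ has a point $(t,h)$ with $t<T$ and $h$ in this set. Suppose that $\mathcal S$ has no point of size above $\delta$ up to time $T$. Then $\|m_{t-}-\mu_0\|_{BL}^2$ is at most the sum of those $h_j^2$ with $h_j\le\delta$. If $\delta$ is below a positive threshold depending only on $\Xi$, this gives $B_h(m_{t-})<0$ and $h>\delta$, contrary to consistency. So one deterministic $\delta$ works with probability above $1-\eta$ in every subsequential limit, and (b) follows.
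\end{proof}

For the Cauchy proposal, convexity in Theorem \ref{thm:convex} is therefore the dividing line. If $V''(x_0)<0$ at some point, then by Theorem \ref{thm:jump}(b) the process $U^d$ started from $(x_0,\ldots,x_0)$ has no continuous limit on any interval $[0,T]$.

\section{Bounded supports, optimal scalings and acceptance rates}
\label{sec:optimal}

Dey and Bhattacharya (2019) handle bounded supports by running the chain on the logit scale, and our results carry over in the same way. Consider a density on $(0,1)$ proportional to $x^{p-1}(1-x)^{q-1}e^{-w(x)}$, where $p,q>0$ and $w''$ is bounded and continuous. Their assumptions fall under $p=q=1$. For $y=\log\{x/(1-x)\}$ the potential is, up to a constant,
\[
V(y)=-py+(p+q)\log(1+e^y)+w\big(e^y/(1+e^y)\big),
\]
which satisfies (\ref{eq:V}). The limits for the original variable follow by continuous mapping. For every Beta density $V$ is convex, so Theorem \ref{thm:convex} applies, and $\I=pq/(p+q+1)$.

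The function $y^2\Phi(-y)$ is bounded on $(0,\infty)$ and vanishes at both ends. So for every law of $\e^*$, the function $g^*(\ell)=2\ell^2E[(\e^*)^2\Phi(-\ell\e^*/2)]$ attains its maximum at some $\ell^*\in(0,\infty)$. Since $g(\ell)=g^*(\ell\sqrt\I)/\I$, Theorem \ref{thm:langevin} yields
\[
\ell_{opt}=\ell^*/\sqrt\I,\qquad\text{with acceptance rate }\ 2E\,\Phi(-\ell^*\e^*/2).
\]
This is the rule conjectured for the Cauchy proposal by Dey and Bhattacharya (2019), who evaluated the corresponding acceptance rate numerically as $0.380$.

\section{Comparison with RWM and light-tailed proposals in the transient phase}
\label{sec:rwm}

Take the $t_5$ target, $V(x)=3\log(1+x^2/5)$, and start at $(x_0,\ldots,x_0)$. The identity
\[
\{5+(x_0+h)^2\}\{5+(x_0-h)^2\}-(5+x_0^2)^2=h^2(h^2+10-2x_0^2)
\]
shows that $B_h(\delta_{x_0})<0$ exactly when $h^2<2(x_0^2-5)$. For $|x_0|>\sqrt5$, Theorem \ref{thm:jump} shows that Cauchy TMCMC changes the empirical measure by an amount of order one in $O(\sqrt d)$ iterations. Gaussian RWM needs order $d$ iterations to do so, by Jourdain et al.\ (2015). So does additive TMCMC with steps of finite variance: over $o(d)$ iterations $r_0\to0$ in probability, and (\ref{eq:small}) applies with $J=0$.

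Thick tails also help for log-concave targets. Let $V(x)=x^2/2$ and $\mu_0=\delta_R$, and let $s_t^2$ be the second moment of $\mu_t$. The contribution of $\{N_u<0\}$ to (\ref{eq:energy}) is at most $1/e$ in absolute value. With $\xi$ standard normal, we obtain
\[
\frac{ds_t}{dt}=-\int u\,E\Big(\xi-\frac u{2s_t}\Big)^+Q(du)+O(1/s_t).
\]
For large $s$ the integral is of order $1$ if $Q$ has finite mean, of order $\log s$ for tail index $1$, and of order $s^{1-\alpha}$ for tail index $\alpha<1$. The limiting time for $s_t$ to fall from $R$ to a fixed, sufficiently large level is accordingly of order $R$, $R/\log R$ and $R^\alpha$, in units of $d$ iterations. The limit equation of Gaussian RWM is (\ref{eq:mv}) with $Q=\delta_\ell$, so it belongs to the first case.

\section{Summary and conclusion}
\label{sec:end}

The Langevin limit of additive TMCMC, and the optimal scaling derived from it, hold for every step distribution, both at stationarity and after a burn-in. Rejection of large steps supplies the moment bounds that the proposal lacks. In the transient phase this mechanism works as long as every convolution with $\rho_h$ raises the energy, which is the case for log-concave targets. Otherwise the outcome depends on the tail. Collective jumps occur at a finite rate for index $2$, and on the faster time scale $d^{\alpha/2}$ for index $\alpha<2$.

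Several questions remain. Our transient diffusion results require $B(\mu_t)>0$, a condition not needed for Gaussian RWM. For non-convex $V$ and $\alpha\le2$ we have not described the whole trajectory on the time scale $d$ beyond $\tau$, although Theorem \ref{thm:langevin}(b) identifies its end point under (R). We also do not know whether the burn-in in that theorem can be made deterministic, or whether analyticity can be dropped from Lemma \ref{lem:unique}.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Christensen, O. F., Roberts, G. O. and Rosenthal, J. S. (2005). Scaling limits for the transient phase of local Metropolis--Hastings algorithms. \emph{J. R. Stat. Soc. B} 67, 253--268.
\item Dey, K. K. and Bhattacharya, S. (2017). A brief tutorial on transformation based Markov chain Monte Carlo and optimal scaling of the additive transformation. \emph{Braz. J. Probab. Stat.} 31. arXiv:1307.1446.
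\item Dey, K. K. and Bhattacharya, S. (2019). A brief review of optimal scaling of the main MCMC approaches and optimal scaling of additive TMCMC under non-regular cases. \emph{Braz. J. Probab. Stat.} 33, 222--266. arXiv:1405.0913.
\item Durmus, A., Le Corff, S., Moulines, E. and Roberts, G. O. (2017). Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability. \emph{J. Appl. Probab.} 54. arXiv:1604.06664.
\item Dutta, S. and Bhattacharya, S. (2014). Markov chain Monte Carlo based on deterministic transformations. \emph{Stat. Methodol.} 16, 100--116.
\item Grazzi, S., Livingstone, S. and Riou-Durand, L. (2026). On randomized step sizes in Metropolis--Hastings algorithms. \emph{Jpn. J. Stat. Data Sci.} arXiv:2601.19710.
\item Guo, M. Z., Papanicolaou, G. C. and Varadhan, S. R. S. (1988). Nonlinear diffusion limit for a system with nearest neighbor interactions. \emph{Comm. Math. Phys.} 118, 31--59.
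\item Jarner, S. F. and Roberts, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. \emph{Scand. J. Statist.} 34, 781--815.
\item Jourdain, B., Leli\`evre, T. and Miasojedow, B. (2014). Optimal scaling for the transient phase of Metropolis Hastings algorithms: the longtime behavior. \emph{Bernoulli} 20, 1930--1978.
\item Jourdain, B., Leli\`evre, T. and Miasojedow, B. (2015). Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. \emph{Ann. Appl. Probab.} 25, 2263--2300.
\item Kamatani, K. (2014). Rate optimality of random walk Metropolis algorithm in high-dimension with heavy-tailed target distribution. arXiv:1406.5392.
\item Kuntz, J., Ottobre, M. and Stuart, A. M. (2019). Diffusion limit for the random walk Metropolis algorithm out of stationarity. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55. arXiv:1405.4896.
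\item Neal, P. and Roberts, G. O. (2011). Optimal scaling of random walk Metropolis algorithms with non-Gaussian proposals. \emph{Methodol. Comput. Appl. Probab.} 13, 583--601.
\item Neal, P., Roberts, G. O. and Yuen, W. K. (2012). Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. \emph{Ann. Appl. Probab.} 22, 1880--1927.
\item Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 110--120.
\item Sznitman, A.-S. (1991). Topics in propagation of chaos. \emph{Lecture Notes in Math.} 1464, 165--251. Springer.
\item Zanella, G., B\'edard, M. and Kendall, W. S. (2017). A Dirichlet form approach to MCMC optimal scaling. \emph{Stochastic Process. Appl.} 127. arXiv:1606.01528.
\end{list}

\end{document}
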